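# The Phase Transitions of a Matched Subspace Detector that Is Trained on Its Own Alarms

Claude

*Autonomous unpublished manuscript*

***Abstract*—A matched subspace detector (MSD) with an unknown signal subspace needs signal-bearing training data, and an obvious tool for collecting such data is the detector itself. We analyze an energy detector that repeatedly replaces its subspace by the leading eigenvectors of a fresh batch of its own alarms. The data are complex Gaussian, the ranks are fixed, and the dimension $n$ grows in proportion to the batch size. False alarms plant phantom components in each batch, and these carry information from one round to the next. We obtain in closed form the phase transition that decides whether a randomly initialized detector acquires the signal. In the regime where the phantoms drive acquisition, we find the acquisition time up to $O_P(1)$ rounds. For a static subspace we prove two further effects. When signals are rare, keeping a subspace requires only a polynomially small false alarm rate, with a sharp exponent, while acquiring it requires an exponentially small one. At small false alarm rates, the strongest component suppresses all others if they lie below an explicit threshold.**

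***Index Terms*—Matched subspace detector, decision-directed training, random matrix theory, phase transition, ROC analysis**

## I. Introduction

A matched subspace detector (MSD) tests for a low-rank signal by measuring the energy that an observation places in the signal subspace [1]. Asendorf and Nadakuditi [2] predicted its ROC when this subspace is estimated from $m$ signal-bearing vectors of dimension $n$, with $n/m\to c$. By results of random matrix theory (RMT) [3]–[5], only the $k_{\rm eff}$ components whose eigen-SNR exceeds $\sqrt c$ are informative.

That analysis starts from vectors already known to contain signal, so something must have detected the signal in them. We ask what happens when the MSD does this itself. It monitors an unlabeled stream in which a fraction $p$ of the snapshots contain signal, collects $m$ alarms, retrains on them, and repeats.

The resulting training set depends on the detector. A false alarm has unusually large energy in the current subspace, so that subspace reappears in the next sample covariance matrix as if it were signal. We call these components *phantoms*. For Gaussian data, fixed ranks, and fresh snapshots in each round, we prove the following.

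- **Acquisition.** The threshold $\sqrt c$ is replaced by an explicit function of the false alarm rate (Theorem 5.1). A static signal of any strength is acquired from a random start if that rate is small enough. Below the threshold, the detector can display strong outlier eigenvalues for exponentially many rounds while performing at chance.
- **Hysteresis.** For a static subspace with top eigen-SNR $\sigma_1^2$, the false alarm rate needed to keep the signal as $p\to0$ is $p^{1+1/\sigma_1^2+o(1)}$ (Theorem 6.1). The rate needed to acquire it is exponentially small in $1/p$.
- **Capture.** For a static subspace and a small false alarm rate, the strongest component is learned almost perfectly and no other is learned at all, provided the second eigen-SNR is below an explicit threshold (Theorem 6.2).

Receivers trained on their own decisions go back at least to Scudder [6], and self-training of linear classifiers in high dimensions is analyzed in [7]. Those procedures learn a mean by averaging, so no eigenvalue phase transition enters their updates. That selecting samples by a projection creates an outlier eigenvalue is known from spectral initialization [8], [9], where the selecting direction is the unknown itself. Here it is the previous estimate, which closes a feedback loop. Deterministic recursions for fresh-batch algorithms appear in [10]. Logarithmic escape from a random start is familiar from streaming PCA [11], [12], where the old estimate enters the update explicitly. We know of no earlier phase transition analysis for the self-trained MSD.

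Section II states the model and the problems. Section III gives the RMT estimate we need, and Section IV uses it to describe one round of training. Sections V and VI treat acquisition and retention. Section VII interprets the results and Section VIII concludes.

## II. Problem Statement

### A. Snapshot Model

Time is divided into rounds $t=0,1,\dots$. In round $t$, the snapshots $y\in\mathbb C^n$ are drawn independently as

$$
y=\begin{cases} z & \text{with probability } 1-p \quad (H_0)\\ U_tx+z & \text{with probability } p \quad (H_1),\end{cases}\tag{1}
$$

where $0<p\le1$. The vectors $z\sim\mathcal{CN}(0,I_n)$ and $x\sim\mathcal{CN}(0,\Sigma)$ are independent, and $\Sigma=\mathbf{diag}(\sigma_1^2,\dots,\sigma_k^2)$ with $\sigma_1>\dots>\sigma_k>0$. The matrix $U_t=[u_1\cdots u_k]$ has orthonormal columns. We write $\Gamma=I+U_t\Sigma U_t^H$ and $\ell_j=1+\sigma_j^2$, and set $\sigma_2=0$ if $k=1$.

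To allow for a changing medium, let

$$
U_{t+1}=\beta U_t+\sqrt{1-\beta^2}\,\Xi_t,\qquad 0<\beta\le1,\tag{2}
$$

where $\Xi_t$ is a freshly drawn uniform orthonormal $k$-frame orthogonal to $U_t$. The subspace is *static* when $\beta=1$.

### B. The Self-Trained Detector

In round $t$ the detector holds an $n\times\widehat k$ matrix $V_t$ with orthonormal columns. It raises an alarm when $\|V_t^Hy\|^2>\gamma$. This is the plug-in energy detector of [2]. Its false alarm rate is always

$$
\alpha=e^{-\gamma}\sum_{i=0}^{\widehat k-1}\gamma^i/i!.
$$

The round ends after $m=\lfloor n/c\rfloor$ alarms $y_1,\dots,y_m$. Then $V_{t+1}$ consists of the leading $\widehat k$ eigenvectors of $S_t=m^{-1}\sum_i y_iy_i^H$. A *cold start* means that $V_0$ is uniformly random and independent of $U_0$.

Dropping the round index, define

$$
M=U^HV,\qquad T=V^H\Gamma V=I+M^H\Sigma M,\qquad \rho_j=\|V^Hu_j\|,\qquad R=\max_j\rho_j .
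$$

We call $M$ the *state*. It determines the ROC, because $P_D=\mathbb P(\|w\|^2>\gamma)$ with $w\sim\mathcal{CN}(0,T)$. In particular $P_D\ge\alpha$, with equality exactly when $R=0$.

Throughout, $n\to\infty$ with $k,\widehat k,\Sigma,p,\alpha,\beta$ and $c$ fixed.

### C. Problem 1: Characterize Acquisition

> Decide whether, and after how many rounds, a cold-started detector performs better than chance.

### D. Problem 2: Characterize Retention

> Decide whether a trained detector keeps the signal subspace, and which of its components it keeps.

## III. The Required Results from Random Matrix Theory

The letter $C$ denotes constants that depend on neither $n$ nor the state. A random variable $e\ge0$ is a *fluctuation* if

$$
\mathbb P(e>x)\le C\exp(-nx^2/C)\qquad\text{for }0\le x\le1 .
$$

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $Ce^{-n/C}$. Statements about one round are conditional on the past.

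A property holds *for exponentially many rounds* if, with probability tending to one, it holds in every round up to $e^{n/C}$. By a union bound, it suffices that the property holds initially and is preserved w.o.p. in each round.

For $\mu>\sqrt c$, put

$$
\phi(\mu)=\frac{\mu^2-c}{\mu^2+\mu c},\qquad \psi(\mu)=(1+\mu)\Big(1+\frac c\mu\Big),
$$

and put $\phi(\mu)=0$ for $\mu\le\sqrt c$. These are the limiting squared overlap and outlier location for eigen-SNR $\mu$ [4], [5]. Suppose a $d\times d$ Hermitian matrix $K$ has eigenvalues $\mu_1\ge\dots\ge\mu_d$ and orthonormal eigenvectors $\xi_i$. We set $\mu_{d+1}=0$ and

$$
\Phi_j(K)=\sum_{i\le j}\phi(\mu_i)\xi_i\xi_i^H,\qquad \phi(K)=\Phi_d(K).
$$

*Proposition 3.1:* Fix $1\le j\le d$ and $L>1$. Let $X$ be a nonrandom $d\times m$ matrix with $XX^H/m=I+K$, where $-\frac12I\preceq K\preceq LI$. Form $Y$ by placing $X$ above an $(n-d)\times m$ matrix $Z$ of i.i.d. $\mathcal{CN}(0,1)$ entries. Let $P_j$ project onto the leading $j$ eigenvectors of $S=YY^H/m$, and let $[\,\cdot\,]$ denote the upper left $d\times d$ block. For each $\epsilon>0$ the following hold uniformly in $X$.

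(a) If $\mu_j\ge\max(\mu_{j+1},\sqrt c)+1/L$, then $\|[P_j]-\Phi_j(K)\|$ is a fluctuation. Moreover, w.o.p. $|\lambda_i(S)-\psi(\mu_i)|\le\epsilon$ for $i\le j$.

(b) With no gap assumption, $[P_j]\preceq\phi(K)+\epsilon I$ w.o.p.

*Proof:* See the Appendix. ∎

The limits here are standard, and much finer estimates near the transition appear in [13]. We need this version because the alarms are not Gaussian, and because a cold start requires errors of order $n^{-1/2}$.

## IV. One Round of Self-Training

### A. The Covariance of the Alarms

Let $E$ be a subspace of dimension $d=k+\widehat k$ containing the columns of $U$ and $V$. In suitable coordinates on $E$,

$$
U=\begin{bmatrix}I\\0\end{bmatrix},\qquad V=\begin{bmatrix}M\\(I-M^HM)^{1/2}\end{bmatrix}.
$$

All continuity and compactness arguments refer to these coordinates and to the compact set $\{\|M\|\le1\}$.

An alarm is signal-bearing with probability

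$$
q=\frac{pP_D}{pP_D+(1-p)\alpha}\ge p .
$$

For $w\sim\mathcal{CN}(0,T)$, define

$$
\Lambda=T^{-1}\Big(\mathbb E\big[ww^H\,\big|\,\|w\|^2>\gamma\big]-T\Big)T^{-1}.
$$

Both $q$ and $\Lambda$ are smooth in $T$. At $T=I$, integrating the gamma density gives $\Lambda=gI$, where

$$
\boxed{g=\frac{\gamma^{\widehat k}e^{-\gamma}}{\widehat k!\,\alpha}}\tag{3}
$$

is the *phantom eigen-SNR*. For $\widehat k=1$ it equals $\log(1/\alpha)$. In general $g\sim\gamma/\widehat k$ as $\alpha\to0$.

*Lemma 4.1:* An alarm has mean zero and covariance $I+K$, where

$$
K=qU\Sigma U^H+(1-q)g\,VV^H+q\,\Gamma V\Lambda V^H\Gamma .\tag{4}
$$

If $T=\mathbf{diag}(s_1,\dots,s_{\widehat k})$ with $s_1\ge s_2\ge\cdots$, then $\Lambda$ is diagonal and $0<\Lambda_{ii}\le\gamma$. As $\gamma\to\infty$, uniformly when $s_1-s_2$ is bounded away from zero,

$$
\Lambda_{11}=\frac{\gamma}{s_1^2}+O(1),\qquad \Lambda_{ii}\to\frac1{s_1-s_i}\quad(i\ge2).\tag{5}
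$$

No gap condition is needed if $\widehat k=1$.

*Proof:* Under $H_1$, write $y=\Gamma VT^{-1}w+y'$, where $y'$ is independent of $w=V^Hy$. An alarm changes only the law of $w$, so the conditional covariance is $\Gamma+\Gamma V\Lambda V^H\Gamma$. Under $H_0$ the same calculation gives $I+gVV^H$. Mixing the two proves (4).

For diagonal $T$, the phases of the $w_i$ remain independent and uniform, so $\Lambda$ is diagonal. Given an alarm and the other coordinates, $|w_i|^2$ is an exponential variable of mean $s_i$ conditioned to exceed $(\gamma-\sum_{l\ne i}|w_l|^2)_+$. Hence

$$
s_i^2\Lambda_{ii}=\mathbb E\Big[\big(\gamma-\textstyle\sum_{l\ne i}|w_l|^2\big)_+\,\Big|\,\text{alarm}\Big]\in(0,\gamma].
$$

An alarm reweights the law of $(w_l)_{l\ge2}$ in proportion to $\exp\{\min(\gamma,\sum_{l\ge2}|w_l|^2)/s_1\}$. By dominated convergence, the conditional mean of $|w_i|^2$ tends uniformly to $s_is_1/(s_1-s_i)$ for $i\ge2$. This gives the second part of (5). The last display with $i=1$ then gives the first. ∎

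### B. The Recursion

From now on $K$ is the matrix (4) restricted to $E$, and $[\,\cdot\,]$ denotes compression to $E$.

*Theorem 4.1:* Both parts of Proposition 3.1 hold for $S=S_t$ and this $K$, uniformly in the state. Also, $\|M_{t+1}-\beta U_t^HV_{t+1}\|$ is a fluctuation.

In particular, suppose $M_tM_t^H\to MM^H$ in probability for a nonrandom $M$. If $\mu_{\widehat k}>\mu_{\widehat k+1}$ or $\mu_{\widehat k+1}\le\sqrt c$ at $M$, then in probability

$$
\boxed{M_{t+1}M_{t+1}^H\to\beta^2\,U^H\Phi_{\widehat k}(K)\,U .}\tag{6}
$$

*Proof:* The alarms are i.i.d. Their components in $E^\perp$ are standard Gaussian and independent of their components in $E$, which form a $d\times m$ matrix $X$. An alarm has probability at least $\alpha$, so the columns of $X$ are uniformly sub-Gaussian. By Bernstein's inequality, the norm of

$$
\Delta=XX^H/m-I-K
$$

is a fluctuation.

Apply Proposition 3.1 conditionally on $X$. We may replace $K+\Delta$ by $K$, because $\Phi_j$ is Lipschitz under the gap assumption and $K\mapsto\phi(K)$ is continuous. The drift contributes a multiple of $\Xi_t^HV_{t+1}$, whose norm is a fluctuation by concentration on the sphere.

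For (6), rotate the columns of $V_t$ so that $M_t\to M$. If $\mu_{\widehat k+1}>\sqrt c$, use part (a) with $j=\widehat k$. Otherwise let $j\le\widehat k$ count the eigenvalues above $\sqrt c$. Part (a) bounds $[P_{\widehat k}]$ from below, trivially so if $j=0$. Part (b) gives the matching upper bound. ∎

### C. The Gain of a Component

Multiplying (4) on the left by $u_j^H$ gives the exact identity

$$
u_j^H(K-q\sigma_j^2I)=u_j^HV\,B_j,\qquad B_j=(1-q)g\,V^H+q\ell_j\Lambda V^H\Gamma .\tag{7}
$$

The right side is linear in the old overlap $u_j^HV$. This lets us follow each component separately, even when the overlaps have different orders of magnitude.

Suppose $q\sigma_j^2<\sqrt c$. Let $h_j(\mu)=\sqrt{\phi(\mu)}/(\mu-q\sigma_j^2)$ for $\mu>\sqrt c$, and $h_j(\mu)=0$ otherwise. Define the *gain*

$$
\chi_j=\|B_jh_j(K)\|,
$$

which is continuous in the state. By (7), $u_j^H\phi(K)u_j=\|u_j^HVB_jh_j(K)\|^2$. Theorem 4.1 therefore gives, for every $\epsilon>0$,

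$$
\rho_j(t+1)\le\beta\chi_j\rho_j(t)+\epsilon\qquad\text{w.o.p.}\tag{8}
$$

### D. One-Component States

A *one-component state* has $\rho_1^2=r>0$ and $\rho_j=0$ for $j\ge2$. After rotating the columns of $V$, we have $v_1=\sqrt r\,u_1+\sqrt{1-r}\,\zeta$, where $\zeta,v_2,\dots,v_{\widehat k}$ are orthonormal and orthogonal to $U$. Then $T=\mathbf{diag}(s_1,1,\dots,1)$ with $s_1=1+\sigma_1^2r$.

The matrix $K$ splits into three parts. For $j\ge2$, $u_j$ is an eigenvector with eigenvalue $q\sigma_j^2$. For $i\ge2$, $v_i$ is an eigenvector with eigenvalue $g'=(1-q)g+q\Lambda_{22}$. On the plane spanned by $u_1$ and $\zeta$, $K$ acts as

$$
K_1=q\sigma_1^2u_1u_1^H+(1-q)g\,v_1v_1^H+q\Lambda_{11}\Gamma v_1v_1^H\Gamma .\tag{9}
$$

*Lemma 4.2:* Suppose $g>\max(\sqrt c,\sigma_2^2)$. At a one-component state, $\mu_1$ is simple, $\mu_1\ge g$, and

$$
|u_1^H\xi_1|^2\ge\frac{\omega^2r}{1+(\omega^2-1)r}.\tag{10}
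$$

This always holds with $\omega=1$. If $g\ge2\sigma_1^2$, it holds with $\omega=1+p\sigma_1^2/(2\ell_1^2)$.

*Proof:* Let $a_i=\mathbb E[|w_i|^2\mid\text{alarm},H_1]$. Given an alarm, the law of $w$ under $H_1$ is its exchangeable law under $H_0$ reweighted by $\exp\{(1-1/s_1)|w_1|^2\}$. Thus $a_1\ge1+g$, and $a_1>a_i$ for $i\ge2$. It follows that

$$
v_1^HKv_1=(1-q)g+q(a_1-1)
$$

is at least $g$ and exceeds $g'$. So $\mu_1$ belongs only to $K_1$. If $r=1$, then $\xi_1=u_1$ and the lemma holds.

For $r<1$, the matrix $K_1$ has positive entries in the basis $(u_1,\zeta)$. Its top eigenvalue is simple and $\xi_1$ can be taken positive. Put $A_0=(1-q)g\,v_1^H\xi_1$ and $A_1=q\Lambda_{11}v_1^H\Gamma\xi_1$. The eigenvalue equation gives

$$
\mu_1u_1^H\xi_1\ge\sqrt r\,(A_0+\ell_1A_1),\qquad \mu_1\zeta^H\xi_1=\sqrt{1-r}\,(A_0+A_1).
$$

This proves (10) for $1\le\omega\le1+\sigma_1^2A_1/(A_0+A_1)$.

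If $g\ge2\sigma_1^2$, then $\Lambda_{11}=(a_1-s_1)/s_1^2\ge g/(2\ell_1^2)$. Since $v_1^H\Gamma\xi_1\ge v_1^H\xi_1$ and $q\ge p$, we obtain $A_1/(A_0+A_1)\ge p/(2\ell_1^2)$. ∎

## V. Acquisition from a Cold Start

Let $\theta=p\sigma_1^2$ be the top eigen-SNR of the unlabeled stream. At $M=0$,

$$
K=pU\Sigma U^H+gVV^H,
$$

so the signal competes with $\widehat k$ phantoms of strength $g$. For $\theta<\max(g,\sqrt c)$, define

$$
\boxed{\kappa(g,\theta)=\frac{g(1+\theta)}{g-\theta}\sqrt{\frac{g^2-c}{g^2+gc}}}\tag{11}
$$

if $g>\sqrt c$, and $\kappa(g,\theta)=0$ otherwise. The next theorem answers Problem 1 away from the boundary cases.

*Theorem 5.1:* Consider a cold start. In (a) and (b), assume $\theta<\max(g,\sqrt c)$ and put $\kappa_1=\beta\kappa(g,\theta)$.

(a) If $\kappa_1<1$, then for every $\epsilon>0$ we have $R(t)\le\epsilon$ for exponentially many rounds. If also $g>\sqrt c$, the $\widehat k$ largest eigenvalues of $S_t$ stay within $\epsilon$ of $\psi(g)$ for exponentially many rounds.

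(b) If $\kappa_1>1$, then for every sufficiently small $\epsilon>0$ the time $\tau=\min\{t:R(t)\ge\epsilon\}$ satisfies

$$
\tau=\frac{\log n}{2\log\kappa_1}+O_P(1).\tag{12}
$$

Moreover, $\rho_j(\tau)\to0$ in probability for $j\ge2$. If $k=1$, then from round $\tau$ on, $\rho_1$ stays above a positive constant for exponentially many rounds.

(c) If $\theta>\max(g,\sqrt c)$, one round suffices: $\rho_1^2(1)\to\beta^2\phi(\theta)$ in probability.

*Proof:* At a cold start $R(0)=O_P(n^{-1/2})$. Part (c) follows from the two bounds of Theorem 4.1, using $j=1$ for the lower one.

*Step 1: linearization.* Suppose $g>\max(\theta,\sqrt c)$. Near $M=0$, the top $\widehat k$ eigenvalues of $K$ are separated from the others and from $\sqrt c$. The matrices $\Phi=\Phi_{\widehat k}(K)$ and

$$
F_j(K)=\sum_{i\le\widehat k}\frac{\phi(\mu_i)}{\mu_i-q\sigma_j^2}\,\xi_i\xi_i^H
$$

are therefore smooth in the state. By (7), $u_j^H\Phi V=u_j^HV\,B_jF_jV$. Evaluating at $M=0$ gives

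$$
B_jF_jV=\frac{g(1+p\sigma_j^2)\phi(g)}{g-p\sigma_j^2}\,I+O(R),\qquad V^H\Phi V=\phi(g)I+O(R).
$$

Let $P=V_{t+1}V_{t+1}^H$. For small $R$, the columns of $PV(V^HPV)^{-1/2}$ form an orthonormal basis of its range w.o.p. Theorem 4.1 now yields

$$
|\rho_j(t+1)-\kappa_j\rho_j(t)|\le C_0R(t)\rho_j(t)+e_t\tag{13}
$$

whenever $R(t)$ is below a fixed constant. Here $\kappa_j=\beta\kappa(g,p\sigma_j^2)$ decreases strictly in $j$. The error $e_t$ is a bounded fluctuation, so its conditional mean is at most $Cn^{-1/2}$.

*Step 2: proof of (a).* If $g>\sqrt c$, then (13) shows that $\{R\le\epsilon\}$ is preserved w.o.p. for all small $\epsilon$. If $g\le\sqrt c$, then $\theta<\sqrt c$ and each $\chi_j$ vanishes at $M=0$. In that case (8) gives the same conclusion. The eigenvalue statement follows from Theorem 4.1, after decreasing $\epsilon$.

*Step 3: sampling noise seeds the growth.* From now on $\kappa_1>1$. We claim that for each $A$ there is $\delta_A>0$ such that, for large $n$,

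$$
\mathbb P\big(\rho_1(t+1)\ge An^{-1/2}\mid\text{past}\big)\ge\delta_A\tag{14}
$$

whenever $R(t)\le\epsilon$ and $\rho_1(t)\le An^{-1/2}$.

Let $v$ be the first column of $V$ and put $f=F_1(K)v$. By (7), w.o.p.

$$
u_1^H\Phi_{\widehat k}(K+\Delta)v=(u_1^HVB_1+u_1^H\Delta)F_1(K+\Delta)v
=u_1^H\Delta f+O(\rho_1+\|\Delta\|^2).
$$

The term $u_1^H\Delta f$ is a centered average of the i.i.d. variables $(u_1^Hy_i)(y_i^Hf)$. Their third moments are bounded. Their variance is positive at $M=0$, hence bounded below for small $\epsilon$.

Apply the Berry–Esseen theorem to the real or imaginary part. For any $A'$, it shows that $|u_1^H\Delta f|\ge A'n^{-1/2}$ with probability bounded below. Also $\|\Delta\|^2\le n^{-1/2}$ with probability tending to one. Given $X$, the errors from Proposition 3.1(a) and from the drift are at most $Cn^{-1/2}$ with probability at least $1/2$. Since $\|Pu_1\|\ge|u_1^HPv|$, a large $A'$ proves (14).

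*Step 4: lower bound on $\tau$.* For $\lambda>1$ and a stopping time $\nu$, let

$$
W(\lambda,\nu)=\sum_{\nu\le t<\tau}\lambda^{\nu-t-1}e_t .
$$

Its mean is $O(n^{-1/2})$. Put $W_0=R(0)+W(\kappa_1,0)$. For $t\le\tau$, (13) gives

$$
\kappa_1^{-t}R(t)\le W_0+C_0\sum_{i<t}\kappa_1^{-i}R(i)^2 .
$$

By induction, $R(t)\le2\kappa_1^tW_0$ as long as $\kappa_1^tW_0\le(\kappa_1-1)/(4C_0)$. Hence $\kappa_1^\tau W_0$ is bounded below by a positive constant. This is the lower bound in (12).

*Step 5: upper bound on $\tau$.* Set $\kappa_2=0$ if $k=1$. Take $\epsilon$ so small that

$$
\kappa_-:=\kappa_1-C_0\epsilon>\bar\kappa:=\max(1,\kappa_2)+C_0\epsilon .
$$

Fix $A\ge2$, and let $\nu$ be the first time that $\rho_1\ge An^{-1/2}$ or $t=\tau$. By (14), $\nu=O_P(1)$. By Step 4, $\nu<\tau$ with probability tending to one.

With probability at least $1-C/A$ we have $W(\kappa_-,\nu)\le\frac12An^{-1/2}$. On these events, iterating (13) gives

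$$
1\ge\rho_1(t)\ge\frac A{2\sqrt n}\prod_{i=\nu}^{t-1}\big(\kappa_1-C_0R(i)\big),\qquad \nu\le t\le\tau .\tag{15}
$$

In particular $\tau\le\nu+\log n/(2\log\kappa_-)$.

For $j\ge2$, (13) gives $\rho_j(t)\le\bar\kappa^{\,t}(R(0)+W(\bar\kappa,0))$. Since $\bar\kappa<\kappa_-$, it follows that $\max_{t\le\tau}\rho_j(t)=O_P(n^{-\delta})$ for some $\delta>0$. For $j=1$, summing $\rho_1(t+1)\ge\kappa_-\rho_1(t)-e_t$ gives

$$
(\kappa_--1)\sum_{t<\tau}\rho_1(t)\le1+\sum_{t<\tau}e_t=O_P(1).
$$

Thus $\sum_{t<\tau}R(t)=O_P(1)$, and the product in (15) at $t=\tau$ is at least $\kappa_1^{\tau-\nu}e^{-O_P(1)}$. Letting $A\to\infty$ proves (12) and the claim about $\rho_j(\tau)$.

*Step 6: persistence for $k=1$.* Put $\epsilon'=\frac12\beta\sqrt{\phi(g)}\,\epsilon$. If $\epsilon'\le\rho_1(t)\le\epsilon$, then $\rho_1(t+1)\ge\epsilon'$ w.o.p. by (13). If $\rho_1(t)\ge\epsilon$, the same conclusion follows from Theorem 4.1 with $j=1$ and Lemma 4.2 with $\omega=1$. The eigenvalue gap is uniform by compactness. ∎

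For a static subspace, the boundary can be solved for $c$. Define

$$
\boxed{c_\star(g,\theta)=\begin{cases}\theta^2 & g\le\theta\\[4pt] \dfrac{g\theta\,(2g+g\theta-\theta)}{g+\theta^2} & g>\theta .\end{cases}}\tag{16}
$$

*Corollary 5.1:* Let $\beta=1$ and $g\ne\theta$. A cold-started detector acquires the signal, in the sense of Theorem 5.1(b) or (c), if $c<c_\star(g,\theta)$. It stays at chance, in the sense of (a), if $c>c_\star(g,\theta)$.

*Proof:* The case $g<\theta$ is immediate. For $g>\theta$, put $J=g^2(1+\theta)^2/(g-\theta)^2$. Then $\kappa^2=J\phi(g)$ decreases in $c$ and equals one at $c=g^2(J-1)/(J+g)$. This simplifies to (16). ∎

For $g>\theta$ we have $\theta^2<c_\star<g^2$. The upper bound is visible in the proof, and the lower bound follows from

$$
c_\star-\theta^2=\frac{\theta(g-\theta)(2g+g\theta+\theta^2)}{g+\theta^2}.
$$

Also $c_\star\to\infty$ as $\alpha\to0$, so every static signal is acquired at a small enough false alarm rate.

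## VI. Retention of a Static Subspace

In this section $\beta=1$. Small values of $p$ or $\alpha$ are fixed before $n\to\infty$.

### A. Hysteresis for Rare Signals

As $p\to0$, (16) places the acquisition boundary at $2g\theta\sim c$, that is, at

$$
\log\frac1\alpha\sim\frac{\widehat k\,c}{2p\sigma_1^2}.\tag{17}
$$

Keeping a subspace is far easier.

*Theorem 6.1:* Let $\beta=1$ and $\alpha=p^a$, where $a>0$ is fixed.

(a) Suppose $a<1+1/\sigma_1^2$ and $p$ is sufficiently small. Then $R(t_n)\to0$ in probability for every initial subspace and every sequence $t_n\to\infty$.

(b) Suppose $a>1+1/\sigma_1^2$. For each $r_0<1$ there is $r_1<1$ such that the following holds for all sufficiently small $p$. If $\rho_1^2(0)\ge r_1$, then $\rho_1^2(t)\ge r_0$ for exponentially many rounds.

*Proof:* As $p\to0$, we have $\gamma\sim a\log(1/p)$ and $g\sim\gamma/\widehat k$.

(a) Since $T\preceq\ell_1I$, we have $P_D\le\alpha^{1/\ell_1+o(1)}$. Hence

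$$
q\le p^{\,1-a\sigma_1^2/\ell_1+o(1)},
$$

and $q\gamma\to0$ uniformly in the state. Lemma 4.1 gives $K=gVV^H+O(q\gamma)$ and $\|B_j\|\le g+O(q\gamma)$. So every eigenvalue of $K$ above $\sqrt c$ equals $g+O(q\gamma)$. Using $\phi(\mu)\le\mu/(\mu+c)$, we get

$$
\chi_j^2\le(1+O(q))\Big(1-\frac c{g+1+c}\Big).
$$

Because $qg\to0$, for each small $p$ the gains have a supremum $\chi<1$. Apply (8) to the $L$ rounds before $t_n$. This gives $R(t_n)\le\chi^L+o_P(1)$ for every fixed $L$.

(b) Choose $s_0\in(\ell_2,\ell_1)$ with

$$
a(1-1/s_0)>1,\qquad \frac{s_0-\ell_2}{\ell_1-\ell_2}\ge r_0 .
$$

The top eigenvalue $s_1$ of $T$ satisfies

$$
1+\sigma_1^2\rho_1^2\le s_1\le\ell_2+(\ell_1-\ell_2)\rho_1^2 .
$$

Taking $r_1=(s_0-1)/\sigma_1^2$, it suffices to show that $\{s_1\ge s_0\}$ is preserved w.o.p.

On this set $P_D\ge e^{-\gamma/s_0}$, so $1-q\le\alpha/(pP_D)\to0$. By interlacing, the other eigenvalues of $T$ are at most $\ell_2$. Let $v$ be a unit vector in the range of $V$ with $v^H\Gamma v=s_1$. By (4) and (5), uniformly on the set,

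$$
K/\gamma\to\Gamma vv^H\Gamma/s_1^2 .
$$

Thus $\mu_1$ is simple, $\phi(\mu_1)\to1$, and $\xi_1$ tends to the direction of $\Gamma v$. By Theorem 4.1, the next value of $s_1$ is, up to a fluctuation, at least

$$
1+\phi(\mu_1)\,\xi_1^H(\Gamma-I)\xi_1=\frac{v^H\Gamma^3v}{v^H\Gamma^2v}+o(1)\qquad(p\to0).
$$

The ratio is at least $v^H\Gamma v$, with equality only for eigenvectors of $\Gamma$. An eigenvector with $v^H\Gamma v\ge s_0$ has eigenvalue $\ell_1>s_0$. By compactness, the minimum of the ratio over $v^H\Gamma v\ge s_0$ strictly exceeds $s_0$. ∎

In case (b), a cold start fails by (17). The same detector on the same stream therefore has both a useless and an accurate long-lived state.

### B. Capture by the Strongest Component

When $\alpha$ is small, every $\kappa_j$ in (13) exceeds one, so all components are initially amplified. This changes once $u_1$ is learned. Almost all alarms are then triggered by $u_1$, and by (5) the remaining phantoms fall from strength $g$ to about $1/\sigma_1^2$.

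*Theorem 6.2:* Let $\beta=1$. Suppose that $k=1$, or that $k\ge2$ and

$$
\boxed{c>c_\star(1/\sigma_1^2,\ \sigma_2^2).}\tag{18}
$$

For each $r_0<1$ there is $\alpha_0>0$ with the following property. For every $\alpha<\alpha_0$ and $\epsilon>0$ there is $C$ such that, from a cold start and with probability tending to one,

$$
\rho_1^2(t)\ge r_0\quad\text{and}\quad\rho_j(t)\le\epsilon\ \ (j\ge2)\qquad\text{for all } C\log n\le t\le e^{n/C}.
$$

*Proof:* If $k=1$, ignore all statements about $j\ge2$. Otherwise, (18) says that $\sigma_2^2<\sqrt c$ and $\kappa(1/\sigma_1^2,\sigma_2^2)<1$. In particular, for fixed $\gamma$ the gains $\chi_j$, $j\ge2$, are continuous and bounded on all states.

Increase $r_0$ so that every $r\in[r_0,1]$ satisfies

$$
\sigma_1^2(1-r)<\sqrt c,\qquad \ell_2^2<1+(\ell_1^2-1)r,\qquad \kappa\Big(\frac1{\sigma_1^2r},\sigma_2^2\Big)<1.\tag{19}
$$

*Step 1: the weak components contract.* Consider one-component states with $r\ge r_0$, and let $\gamma\to\infty$. All limits in this step are uniform in $r$. The quantity $1-q\le\alpha e^{\gamma/s_1}/p$ is exponentially small in $\gamma$, so $(1-q)g\to0$. By (5) and (9),

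$$
g'\to\frac1{\sigma_1^2r},\qquad \mu_1=\frac{\gamma\|\Gamma v_1\|^2}{s_1^2}+O(1).
$$

Test $K_1$ on the unit vector in its plane that is orthogonal to $\Gamma v_1$. This shows that its second eigenvalue is at most $\sigma_1^2(1-r)+o(1)$, so $h_j$ vanishes there.

The rows of $B_jh_j(K)$ are mutually orthogonal. The first has norm at most

$$
\frac{\ell_j}{\|\Gamma v_1\|}+o(1),\qquad\text{where }\|\Gamma v_1\|^2=1+(\ell_1^2-1)r .
$$

Each of the others has norm

$$
\big((1-q)g+q\ell_j\Lambda_{22}\big)h_j(g')\to\kappa\Big(\frac1{\sigma_1^2r},\sigma_j^2\Big).\tag{20}
$$

Since $\kappa$ is nondecreasing in its second argument, (19) gives $\chi_j<1$ on these states for all $j\ge2$ and all large $\gamma$.

*Step 2: the strong component grows.* For large $\gamma$, Lemma 4.2 shows that every one-component state satisfies

$$
u_1^H\Phi_1(K)u_1\ge f(r):=\phi(g)\frac{\omega^2r}{1+(\omega^2-1)r},
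$$

where $\omega>1$ does not depend on $\gamma$. The function $f$ is increasing. Since $\phi(g)\to1$, we have $f(r)>r$ on $(0,r_0]$ for large $\gamma$.

*Step 3: the trajectory.* Fix $\gamma$ large enough for Steps 1 and 2 and for Theorem 5.1(b). There is then an $\epsilon_0>0$ such that, at the time $\tau$ of (12), $\rho_1\ge\epsilon_0$ with probability tending to one and $\rho_j=o_P(1)$ for $j\ge2$.

By continuity, compactness and Theorem 4.1, there are $\delta,\eta>0$ and $\chi<1$ with two properties. First, if $\rho_1\ge\epsilon_0$ and $\max_{j\ge2}\rho_j\le\delta$, then w.o.p.

$$
\rho_1^2(t+1)\ge\min(\rho_1^2(t),r_0)+\eta .
$$

Second, if in addition $\rho_1^2\ge r_0$, then $\chi_j\le\chi$ for $j\ge2$.

By (8) and the boundedness of the gains, the weak overlaps remain $o_P(1)$ for any fixed number of rounds. So $\rho_1^2$ reaches $r_0$ within $\lceil1/\eta\rceil$ rounds of $\tau$. From then on, the set

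$$
\{\rho_1^2\ge r_0,\ \textstyle\max_{j\ge2}\rho_j\le\min(\delta,\epsilon)\}
$$

is preserved w.o.p. ∎

The threshold in (18) is the exact stability boundary of the captured state, in the following sense.

*Proposition 6.1:* Let $\beta=1$, $k\ge2$, $\widehat k\ge2$ and $\sigma_1\sigma_2\ne1$. Suppose $c<c_\star(1/\sigma_1^2,\sigma_2^2)$. There are $r_0<1$ and $\lambda>1$ such that, for each sufficiently small $\alpha$, there is $\delta>0$ with the following property. From any fixed state with

$$
\rho_1^2\ge r_0,\qquad \max_{j\ge2}\rho_j\le\delta,\qquad \rho_2>0,\qquad u_1^HVV^Hu_2=0,
$$

we have $\rho_2(t+1)\ge\lambda\rho_2(t)$ with probability tending to one.

*Proof:* Take $r_0$ close to one and $\gamma$ large. The spectral estimates in Step 1 above still hold at one-component states.

If $\sigma_1\sigma_2>1$, then $\sigma_2^2>\max(\sqrt c,1/\sigma_1^2)$. Hence $u_2$ is the second eigenvector of $K$, and its eigenvalue is simple and above $\sqrt c$. At nearby states, Theorem 4.1 with $j=2$ bounds $\rho_2(t+1)$ below by a positive constant.

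If $\sigma_1\sigma_2<1$, then $1/\sigma_1^2>\max(\sqrt c,\sigma_2^2)$ and $\kappa(1/\sigma_1^2,\sigma_2^2)>1$. The top $\widehat k$ eigenvalues are $\mu_1$ and the copies of $g'$, and they are separated from the rest. By (6) and (7), at nearby states $\rho_2(t+1)\to\|u_2^HVD\|$, where

$$
D=B_2\sum_{i\le\widehat k}\frac{\sqrt{\phi(\mu_i)}}{\mu_i-q\sigma_2^2}\,\xi_i\xi_i^H .
$$

Rotate $V$ so that $u_1^HV$ is supported on its first entry. The first entry of $u_2^HV$ is then zero. At a one-component state, rows $2,\dots,\widehat k$ of $D$ are orthogonal, and as in (20) their norms are close to $\kappa(1/\sigma_1^2,\sigma_2^2)>1$. Continuity finishes the proof. ∎

## VII. Discussion and Insights

The numbers in this section are evaluations of the formulas above.

### A. Effect of the False Alarm Rate

Take $k=\widehat k=1$, $\beta=1$, $c=2$ and $\alpha=0.01$, so that $g\approx4.61$. Training on one batch of correctly labeled vectors requires $\sigma_1^2>1.41$. By (16), self-training succeeds once $p\sigma_1^2>0.203$.

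The detector discards each batch after use, yet the selection rule writes the old estimate into the new batch. The factor $g(1+\theta)/(g-\theta)$ in (11) is the pull of the signal on this copy. The square root is the loss from estimating the copy with finitely many samples.

### B. Outliers Do Not Certify Learning

In the same example, let $p\sigma_1^2<0.2$. By Theorem 5.1(a), each batch has an eigenvalue near $8.04$, well above the noise edge $5.83$. Treating the alarms as ordinary training data would suggest $k_{\rm eff}=1$ and

$$
P_D=\alpha^{1/(1+g\phi(g))}\approx0.31 .
$$

The true value tends to $0.01$. An outlier in self-selected data should therefore be compared with $\psi(g)$ as well as with the noise edge.

### C. Effect of the Snapshot Budget

Before acquisition, a round consumes about $N=m/\alpha$ snapshots, so a small $\alpha$ has a price. Take $\widehat k=1$, $\beta=1$, $\alpha=1/e$ and $\theta<1$. The acquisition condition becomes

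$$
\frac nN<\frac{2\theta}{e(1+\theta^2)} .
$$

A single batch of $N$ snapshots with perfect labels requires $n/N<\theta\sigma_1^2$. For weak signals, self-training thus works with much shorter rounds. It needs order $\log n$ of them, so this is not a saving in the total number of snapshots.

### D. Effect of Drift

Let $\theta^2<c$. Formula (11) vanishes for $g\le\sqrt c$ and tends to $1+\theta$ as $g\to\infty$. At $g=c/\theta$, its square is $(1+\theta)/(1-\theta^2/c)$. Suppose that

$$
\frac{1-\theta^2/c}{1+\theta}<\beta^2<\frac1{(1+\theta)^2},
$$

which is possible when $c<\theta(1+\theta)$. Theorem 5.1 then gives acquisition at intermediate false alarm rates and failure at both extremes. If $\alpha$ is too large, the phantoms carry no memory. If it is too small, the detector turns too slowly to follow the medium.

### E. Effect of a Strong Component

If $\sigma_1^2\ge1/\sqrt c$, condition (18) reduces to $\sigma_2^2<\sqrt c$. Consider the example $\Sigma=\mathbf{diag}(10,1)$, $c=2$ of [2], with a static subspace and small $\alpha$. Theorem 6.2 shows that the second component is not learned, for any fixed $\widehat k$. The same theorem with $k=1$ shows that it would be learned almost perfectly if the first component were absent.

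## VIII. Conclusion

We studied an energy detector that retrains on fresh batches of its own alarms. Its false alarms act as additional components of eigen-SNR $g$. They lead to the acquisition boundary (11) and, for a static subspace, to the hysteresis and capture effects of Section VI.

Several questions remain open. We have not shown that every orbit of (6) converges. When (18) fails, Proposition 6.1 gives instability of the captured state but does not count the components that are finally learned. The calculation in (20) suggests that, for distinct eigen-SNRs and small $\alpha$, this count is

$$
\min\Big(\widehat k,\ 1+\#\{j\ge2:\ c<c_\star(1/\sigma_1^2,\sigma_j^2)\}\Big),
$$

which we leave as a conjecture. Reusing the same snapshots in every round would destroy the independence behind Theorem 4.1 and calls for a different analysis.

## Appendix

*Proof of Proposition 3.1:* We follow the finite-rank reduction of [4], [5]. Let $Q=Z^HZ/m$ and $b=(1+\sqrt c)^2$. We use three known facts.

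1. For fixed $j$, $\lambda_j(Q)\to b$ almost surely [14]. By Gaussian concentration of singular values, $|\lambda_j(Q)-b|\le\delta$ w.o.p. for each $\delta>0$.
2. The expected spectral distribution of $Q$ is within Kolmogorov distance $O(n^{-1/2})$ of the Marchenko–Pastur law with the same aspect ratio [15].
3. The Stieltjes transform $G(z)=\int(z-x)^{-1}dF(x)$ of the limiting law satisfies $z=1/G+c/(1-G)$ [14]. It is nonreal off the real axis and decreases from $1/(1+\sqrt c)$ to $0$ on $(b,\infty)$. The density has a square-root edge, so $|\operatorname{Im}G(b+\mathrm i\delta)|\ge\sqrt\delta/C$ for small $\delta$.

*Step 1: concentration.* The matrix $O=(I+K)^{-1/2}X/\sqrt m$ has orthonormal rows. Put $\mathcal G(z)=O(z-Q)^{-1}O^H$. We claim that

$$
\sup_{z\in\mathcal K}\|\mathcal G(z)-G(z)I\|\ \text{ is a fluctuation}\tag{21}
$$

for each compact $\mathcal K\subset\mathbb C\setminus[0,b]$.

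For small $\delta$, replace $(z-Q)^{-1}$ by $f_z(Q)$, where $f_z(x)=(z-\min(x,b+\delta))^{-1}$. The two agree w.o.p. The scalar function $x\mapsto f_z(x^2)$ is Lipschitz. Applying it to the Hermitian dilation of $Z/\sqrt m$ shows that $Z\mapsto f_z(Q)$ is $Cn^{-1/2}$-Lipschitz in Frobenius norm.

By unitary invariance and Fact 2, $\mathbb Ef_z(Q)=(G(z)+O(n^{-1/2}))I$. Gaussian concentration now shows that $\|Of_z(Q)O^H-G(z)I\|$ has sub-Gaussian norm $O(n^{-1/2})$, uniformly on a neighborhood of $\mathcal K$. Its average over that neighborhood obeys the same bound. The mean value inequality for analytic functions gives (21).

*Step 2: reduction.* The Schur complement formula gives

$$
[(z-S)^{-1}]=z^{-1}\mathcal D(z)^{-1},\qquad \mathcal D(z)=I-(I+K)^{1/2}\mathcal G(z)(I+K)^{1/2}.
$$

The eigenvalues of $S$ above $\|Q\|$ are the zeros of $\det\mathcal D$ there, with multiplicity. By (21), $\mathcal D$ is within a fluctuation of $\mathcal D_0(z)=I-G(z)(I+K)$ on compact sets avoiding $[0,b]$.

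By Fact 3, $1-(1+\mu)G(z)$ has a zero with $\operatorname{Re}z>b$ exactly when $\mu>\sqrt c$. This zero is simple and equals $\psi(\mu)$. Differentiating the equation for $G$ shows that the residue of $z^{-1}(1-(1+\mu)G(z))^{-1}$ there is $\phi(\mu)$.

*Step 3: proof of (a).* We have $\|S\|\le L+b+2$ w.o.p. Take a circle centered on the real axis whose left endpoint is $\psi(\mu_j-1/(2L))$. Let its right endpoint be a constant exceeding both $L+b+2$ and $\psi(L+1)$.

On this circle $\|\mathcal D_0^{-1}\|\le C$, uniformly in $K$ by compactness. So w.o.p. every matrix on the segment from $\mathcal D_0$ to $\mathcal D$ is invertible there. By the argument principle, the circle encloses exactly the $j$ largest eigenvalues of $S$.

Integrating $z^{-1}\mathcal D^{-1}/(2\pi\mathrm i)$ around the circle gives $[P_j]$. The same integral with $\mathcal D_0$ gives $\Phi_j(K)$. By (21), the norm of their difference is a fluctuation. Repeating the zero count on small contours around the clusters of the points $\psi(\mu_i)$ locates the eigenvalues.

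*Step 4: proof of (b).* Fix a small $\delta>0$. By the pigeonhole principle, there is $\mu_*>\sqrt c$ with $\psi(\mu_*)\le b+\delta$ whose distance from $\sqrt c$ and from every $\mu_i$ is bounded below uniformly in $K$. Let $l$ count the $\mu_i$ above $\mu_*$, and set $P_0=0$.

Repeat Step 3 with left endpoint $\psi(\mu_*)$. It shows that w.o.p. exactly $l$ eigenvalues of $S$ exceed $\psi(\mu_*)$, and that $[P_l]\preceq\phi(K)+\delta I$.

By interlacing, $\lambda_j(S)\ge\lambda_j(Q)\ge b-\delta$ w.o.p. Hence $P_j\preceq P_l+\Pi$, where $\Pi$ is the spectral projector of $S$ for $[b-\delta,b+\delta]$. With $z=b+\mathrm i\delta$, we have

$$
\Pi\preceq-2\delta\operatorname{Im}(z-S)^{-1}.
$$

Since $I+K\succeq I/2$, Fact 3 gives $\|\mathcal D_0(z)^{-1}\|\le C/\sqrt\delta$. Therefore $\|[\Pi]\|\le C\sqrt\delta$ w.o.p., with this $C$ independent of $\delta$. Taking $\delta$ small proves (b). ∎
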